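# A direct proof of the algorithmic second law of thermodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithmic second law of Ebtekar and Hutter bounds the probable decrease of Gács' coarse-grained entropy by a difference of mutual informations with the elapsed time. It applies to processes on an effectively encoded countable state space, when the transition matrix preserves a positive measure and a fixed program computes its dual from the elapsed time. We prove the law at full strength, starting from the definition of prefix complexity. After an exact cancellation, it reduces to bounding the output probabilities of one randomized algorithm, which guesses a state and a duration and then steps backward in time. Levin's interval code, reproved here, supplies that bound. The proof uses no conditional complexity, symmetry of information, or universal randomness test.

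## I. Introduction

The second law of thermodynamics is meant to describe individual physical systems, but its usual proofs concern probability distributions. Algorithmic information theory closes this gap by assigning an entropy to each state. If a coarse-grained state $x$ has description complexity $K(x)$ and phase space volume $\pi(x)$, its **algorithmic entropy** [2] is

$$S_\pi(x):=K(x)+\log\pi(x).$$

Ebtekar and Hutter [1, Corollary 4] proved a second law for this quantity. Suppose that the transition from time $s$ to time $t$ preserves $\pi$, and that a fixed program computes its dual from $t-s$. Then, with probability greater than $1-\delta$, and up to additive constants,

$$
S_\pi(X_s)-S_\pi(X_t)\;\stackrel{+}{<}\;I(X_s:t-s)-I(X_t:t-s)+\log\frac1\delta\;\stackrel{+}{<}\;K(t-s)+\log\frac1\delta . \tag{1}
$$

Here $I$ is the algorithmic mutual information. The first inequality is the stronger one: however complex the duration, it costs only as much information as it shares with the initial state.

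The existing derivation first proves a law conditioned on the dynamics. It then removes the condition with the **symmetry of information** theorem, which is where the terms $I$ arise. We show that both stages can be skipped. When $I$ is replaced by its definition, the first inequality in (1) involves only the unconditional complexities of pairs (state, duration). One algorithm acting on these pairs reverses the dynamics for every admissible duration. The law then follows from the fact that likely outputs of an algorithm have short descriptions.

*Article outline.* Section II reviews earlier proofs and credits the ideas that we reuse. Section III gives the definitions. Section IV contains the whole proof, ending with (1) as Corollary 3. Section V draws two further consequences, and Section VI compares the proofs. Appendix A shows that our one lemma can be recovered from the fluctuation inequality that it proves.

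## II. Background

Bennett [9] and Zurek [10] proposed measuring physical entropy by description complexity, and Gács [2] introduced the coarse-grained form $S_\pi$. Its tendency to increase is an instance of Levin's **randomness conservation** [3].

The proof of (1) in [1] has three stages. A conditional Shannon code and the symmetry of information give a detailed fluctuation inequality. Summing it with Kraft's inequality gives randomness conservation, conditioned on a program $q$ for the dual matrix. Finally, this result is conditioned further on $K(q)$, and the symmetry of information is applied again.

The shortest earlier route that we know replaces the first two stages by the argument of Levin and Gács [3; 4, Theorem 2; 5, Theorem 4.1.3]. Averaging a universal randomness test over a computable transition produces another test, which the universal one must dominate. The **coding theorem** [6, 7] translates this into a statement about $K$. The constant depends on the transition, however, and paying for a description of the transition gives only the outer bound in (1). To reach the sharper bound, this route still conditions on $(q,K(q))$ and invokes the symmetry of information [7, 8]:

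$$K(x,q)\stackrel{+}{=}K(q)+K(x\mid q,K(q)). \tag{2}$$

Our ingredients have precedents. Lemma 1 is the coding theorem, and its proof is essentially Levin's [3, Proposition 1]. The averaging in (6) is that of Levin and Gács. Comparing a process with a backward experiment is standard in stochastic thermodynamics [12; 1, Theorem 1]. For deterministic reversible dynamics, entropy change was related to information about the time or the dynamical law by Gács [2] and by Janzing, Chaves and Schölkopf [11]. Carrying an unchanging parameter alongside the state is familiar from that setting, and from the control systems of [1, Sec. V A].

Our contribution is to apply the averaging argument once, unconditionally, to pairs. The cancellation (5) shows that this already gives the full law (1), so that (2) is never needed.

## III. Preliminaries

Logarithms have base 2, $|r|$ is the length of a binary string $r$, and $\langle\cdot\rangle$ denotes expectation. We write $f\stackrel{+}{<}g$ for $f<g+c$, and $f\stackrel{\times}{<}g$ for $f<cg$. The constant $c$ may depend only on objects declared fixed.

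### A. Stochastic matrices

Fix a countable state space $\mathcal X$, encoded effectively by strings, so that an algorithm lists the states $x_1,x_2,\ldots$ without repetition. (Alternatively, list all strings, and let matrix entries be $0$ at strings that encode no state. Such a convention is implicit in [1], where Shannon codes are built from the dual matrix.) Rational numbers also have a fixed encoding.

A **stochastic matrix** has entries $P(y,x)\ge0$ with $\sum_yP(y,x)=1$ for every $x$. It is a **transition matrix** from $X$ to $Y$ if $P(y,x)=\Pr(Y=y\mid X=x)$ whenever $\Pr(X=x)>0$.

Let $\pi:\mathcal X\to(0,\infty)$ be a measure, possibly of infinite total mass. The matrix $P$ is **$\pi$-stochastic** if $\sum_xP(y,x)\pi(x)=\pi(y)$ for every $y$. In that case its **dual**

$$\widetilde P(x,y):=\frac{P(y,x)\,\pi(x)}{\pi(y)}$$

is stochastic too: $\widetilde P(\cdot,y)$ is a probability distribution for each $y$.

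A program $p$ **computes $\widetilde P$ from** a string $a$ if, on input $(a,x,y,n)$, it returns a rational within $2^{-n}$ of $\widetilde P(x,y)$. We assume nothing about its behavior when $a$ is replaced by another string.

### B. Algorithmic information theory

A **prefix machine** is a partial computable function on binary strings, none of whose halting inputs is a proper prefix of another. Fix a universal prefix machine $U$. The **description complexity** $K(z)$ is the length of a shortest input on which $U$ outputs $z$. By universality, $K(T(r))\stackrel{+}{<}|r|$ for each fixed prefix machine $T$.

Pairs are encoded as strings in a fixed computable way. As in [1], the **mutual information** is

$$I(x:a):=K(x)+K(a)-K(x,a).$$

Concatenating programs gives $K(x,a)\stackrel{+}{<}K(x)+K(a)$, and discarding part of an output gives $K(x)\stackrel{+}{<}K(x,a)$. Hence

$$0\stackrel{+}{<}I(x:a)\stackrel{+}{<}K(a). \tag{3}$$

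A **randomized algorithm** is an algorithm that may toss fair coins. It need not halt.

## IV. Theoretical analysis

### A. Likely outputs have short descriptions

**Lemma 1** (Coding theorem)**.** *Fix a randomized algorithm, and let $w(z)$ be the probability that it halts with output $z$. Then $w(z)\stackrel{\times}{<}2^{-K(z)}$.*

*Proof.* Simulating the algorithm for longer and longer on all sequences of tosses approximates each $w(z)$ from below. We can therefore list, without repetition, all pairs $(z,n)$ with $n\ge1$ and $2^{-n}<w(z)$. For $w(z)>0$, let $n_z$ be the least such $n$, so that $2^{-n_z}<w(z)\le2^{1-n_z}$.

When $(z,n)$ is listed, assign it the leftmost interval $[\,j2^{-n-2},(j+1)2^{-n-2})$, with $j\ge0$ an integer, that lies to the right of all intervals assigned earlier. Together with the gap before it, this interval takes up length less than $2^{-n-1}$. The total length used is at most

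$$\sum_{z:\,w(z)>0}\ \sum_{n\ge n_z}2^{-n-1}=\sum_{z:\,w(z)>0}2^{-n_z}\le\sum_zw(z)\le1 .$$

So the interval lies in $[0,1)$, and $j$ can be written with exactly $n+2$ bits. Take these bits as a codeword for $z$. The intervals are disjoint, so no codeword is a prefix of another. A prefix machine decodes a codeword by repeating the construction until that codeword is issued. Thus $K(z)\stackrel{+}{<}n_z$, and $w(z)\le2^{1-n_z}\stackrel{\times}{<}2^{-K(z)}$. ∎

### B. The second law

We allow any string $a$ in the role of the duration.

**Theorem 2.** *Fix a program $p$. Let $\pi:\mathcal X\to(0,\infty)$, and let $X,Y$ be $\mathcal X$-valued random variables with a $\pi$-stochastic transition matrix $P$. Suppose that $p$ computes $\widetilde P$ from the string $a$. Then*

$$D:=S_\pi(X)-S_\pi(Y)-I(X:a)+I(Y:a)$$

*satisfies $\langle2^D\rangle\stackrel{\times}{<}1$. Moreover, for every $\delta>0$, with probability greater than $1-\delta$,*

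$$
S_\pi(X)-S_\pi(Y)\;\stackrel{+}{<}\;I(X:a)-I(Y:a)+\log\frac1\delta\;\stackrel{+}{<}\;K(a)+\log\frac1\delta . \tag{4}
$$

*The constants do not depend on $a$, $\pi$, $P$, $\delta$, or the distribution of $X$.*

*Proof.* Substitute the definitions of $S_\pi$ and $I$ into $D$. The terms $K(X)$, $K(Y)$ and $K(a)$ cancel exactly, leaving

$$D=K(X,a)-K(Y,a)+\log\frac{\pi(X)}{\pi(Y)}. \tag{5}$$

By the definition of the dual, every $x$ with $\Pr(X=x)>0$ therefore satisfies

$$\langle2^D\mid X=x\rangle=2^{K(x,a)}\sum_y2^{-K(y,a)}\,\widetilde P(x,y). \tag{6}$$

To bound this sum, consider the following randomized algorithm.

1. *Guess.* Run $U$ in parallel on all prefixes of a sequence of coin tosses. At most one run halts. Read its output as a pair $(y,b)$.
2. *Step backward.* Use new tosses as the binary digits of a uniform $u\in[0,1]$. Run $p$ with the string $b$ to approximate the matrix entries at $(x_1,y),(x_2,y),\ldots$, and let $F_i$ be the sum of the first $i$ entries. Search over all $i$ and all precisions until $F_{i-1}<u<F_i$ is verified. Output $(x_i,b)$.

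Step 1 yields $(y,a)$ with probability at least $2^{-K(y,a)}$, since the tosses may begin with a shortest program for that pair. If it does yield $(y,a)$ with $y\in\mathcal X$, the intervals $(F_{i-1},F_i)$ are disjoint subsets of $[0,1]$ of lengths $\widetilde P(x_i,y)$. A true strict inequality is verified at some finite precision, so step 2 then outputs $(x,a)$ with probability $\widetilde P(x,y)$. What happens after other guesses is irrelevant, as it cannot lower the probability of this output.

Hence the sum in (6) is at most the algorithm's output probability $w(x,a)$. The algorithm is built from $p$, $U$ and the list of states alone. Lemma 1 thus gives a constant $c$, independent of $a$, $\pi$ and $P$, such that

$$\langle2^D\mid X=x\rangle\le2^{K(x,a)}\,w(x,a)<2^c .$$

Averaging over $x$ gives $\langle2^D\rangle<2^c$. By Markov's inequality,

$$\Pr\Big(D\ge c+\log\frac1\delta\Big)\le\delta\,2^{-c}\langle2^D\rangle<\delta .$$

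This proves the first inequality in (4). The second follows from (3). ∎

**Corollary 3** (Algorithmic second law [1, Corollary 4])**.** *Fix a program $p$. Let $\pi:\mathcal X\to(0,\infty)$, and let $(X_t)$ be an $\mathcal X$-valued stochastic process in discrete or continuous time. Let $s\le t$ be times with $t-s$ rational. Suppose that the transition matrix from $X_s$ to $X_t$ is $\pi$-stochastic, and that $p$ computes its dual from $t-s$. Then, for every $\delta>0$, both inequalities in (1) hold with probability greater than $1-\delta$.*

*Proof.* Apply Theorem 2 with $X=X_s$, $Y=X_t$ and $a=t-s$. ∎

There are finitely many programs of bounded length, so one constant serves for all of them, as the hypothesis $|p|\stackrel{+}{=}0$ in [1] intends. Taking instead $p$ to be an interpreter and $a$ to be a program for $\widetilde P$, Theorem 2 gives the general bound [1, Theorem 2].

## V. Applications

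The proof of the second law is complete. Small changes to its algorithm yield two more results.

### A. All durations at once

Corollary 3 has a separate exceptional event for each duration. For the outer bound in (1), a single event suffices.

**Corollary 4.** *Fix a program $p$. Given a process $(X_t)$, a measure $\pi$ and a time $s$, let $\mathcal D$ be the set of rational $\tau\ge0$ for which $(s,s+\tau)$ meets the hypotheses of Corollary 3. For every $\delta>0$, with probability greater than $1-\delta$, all $\tau\in\mathcal D$ simultaneously satisfy*

$$S_\pi(X_s)-S_\pi(X_{s+\tau})\stackrel{+}{<}K(\tau)-I(X_{s+\tau}:\tau)+\log\frac1\delta\stackrel{+}{<}K(\tau)+\log\frac1\delta .$$

*Proof.* Let the algorithm output $x_i$ in place of $(x_i,b)$. Writing $\widetilde P_\tau$ for the dual at duration $\tau$, Lemma 1 now gives

$$\sum_{\tau\in\mathcal D}\sum_y2^{-K(y,\tau)}\,\widetilde P_\tau(x,y)\stackrel{\times}{<}2^{-K(x)} .$$

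By the same calculation as in (6), the random variable

$$Z:=\sum_{\tau\in\mathcal D}2^{K(X_s)-K(X_{s+\tau},\tau)}\,\frac{\pi(X_s)}{\pi(X_{s+\tau})}$$

has $\langle Z\rangle\stackrel{\times}{<}1$. So, with probability greater than $1-\delta$, we have $Z\stackrel{\times}{<}1/\delta$, and every term obeys the same bound. The logarithm of the term indexed by $\tau$ is $S_\pi(X_s)-S_\pi(X_{s+\tau})-K(\tau)+I(X_{s+\tau}:\tau)$. This proves the first inequality, and (3) gives the second. ∎

### B. Conditional randomness conservation

The Jarzynski and Landauer inequalities of [1] rest on a conditional statement [1, Theorem 7]. We did not need it, but the same construction recovers it, and here amounts to the Levin–Gács argument.

Let $K(z\mid q)$ be the complexity of $z$ when $U$ receives $q$ as side information, and put $S_\pi(x\mid q):=K(x\mid q)+\log\pi(x)$. Let $P$ be a transition matrix from $X$ to $Y$, possibly between different encoded state spaces. Suppose that $P\pi(y):=\sum_xP(y,x)\pi(x)$ is finite and positive everywhere, and that the program $q$ computes $\widetilde P(x,y):=P(y,x)\pi(x)/P\pi(y)$.

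Give $q$ as an input to both the algorithm and the decoder of Lemma 1. Step 1 guesses $y$ by running $U$ with side information $q$, and step 2 uses $q$ to sample $x$. With a constant independent of $q$, we obtain

$$\sum_y2^{-K(y\mid q)}\,\widetilde P(x,y)\stackrel{\times}{<}2^{-K(x\mid q)} .$$

Multiplying by $2^{K(x\mid q)}$ and averaging over $X$ gives $\big\langle2^{S_\pi(X\mid q)-S_{P\pi}(Y\mid q)}\big\rangle\stackrel{\times}{<}1$.

## VI. Discussion

The table lists what each route to the full statement (1) uses, apart from (3) and Markov's inequality.

| Ingredient | Ebtekar–Hutter [1] | Levin–Gács, completed as in [1] | This article |
|---|---|---|---|
| Coding bound | conditional | conditional | unconditional, used once |
| Detailed fluctuation inequality | yes | no | no |
| Universal test | no | yes | no |
| Conditioning on $(q,K(q))$ | yes | yes | no |
| Symmetry of information (2) | twice | once | no |

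The saving remains when all cited results are unfolded. The standard proof of (2), as in [3, Lemma 2], itself rests on the coding theorem. It also needs a bound on the marginal $\sum_x2^{-K(x,q)}$, a truncated enumeration for each candidate value of $K(q)$, and a conditional code built from that enumeration. Both earlier routes therefore contain the interval construction of Lemma 1 together with these further steps. Our proof adds to that construction only the cancellation (5) and a two-step sampler. It needs no truncation to guard against faulty programs, because the output probabilities of an algorithm always sum to at most one.

We have not simplified the detailed fluctuation inequalities or the information non-increase law of [1], neither of which is needed for (1). It would be interesting to know whether the latter also has a proof that avoids the symmetry of information.

## Appendix A: The fluctuation inequality implies the coding theorem

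One might hope to dispense with Lemma 1 as well. However, any proof of the bound $\langle2^D\rangle\stackrel{\times}{<}1$ in Theorem 2 yields the lemma in a few lines. We show this with a variant of the hub example in [1, Appendix B].

Let the states be a hub for each string $z$, and a leaf $(z,r)$ for each pair of strings. Put $v(r):=2^{-2|r|-1}$, so that $\sum_rv(r)=1$. The hub $z$ moves to the leaf $(z,r)$ with probability $v(r)$, and each leaf returns to its hub. The measure $\pi(z)=1$, $\pi(z,r)=v(r)$ is preserved. The dual is computable, with $\widetilde P(z,(z,r))=1$.

Take $a$ to be empty and $X$ to be the hub $z$ with certainty. By (6), the bound $\langle2^D\rangle\stackrel{\times}{<}1$ reads

$$\sum_r2^{-K(z,r)}\stackrel{\times}{<}2^{-K(z)} .$$

Now fix a randomized algorithm. Let $R_z$ be the set of strings $r$ such that it halts with output $z$ after tossing exactly $r$. The map sending each $r\in R_z$ to $(z,r)$ is a prefix machine, so $K(z,r)\stackrel{+}{<}|r|$ for these $r$. Therefore

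$$w(z)=\sum_{r\in R_z}2^{-|r|}\stackrel{\times}{<}\sum_r2^{-K(z,r)}\stackrel{\times}{<}2^{-K(z)},$$

which is Lemma 1.
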